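# A Critical Discount Factor for Utilitarian Policies in Long-Run Welfare Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Under a Matthew effect, helping those who gain most today can produce less welfare in the long run than helping the worst off. It is tempting to blame myopia and to expect better from a utilitarian who plans ahead. We examine this expectation in the model of Wu, Abebe, Hardt and Stoica by studying the policy that exactly maximizes discounted total welfare. The answer depends on how fast the Matthew effect saturates at high welfare. If saturation is subexponential, as with a power law, then no discount factor below one helps. Almost surely, everyone outside the top $M$ declines without bound, where $M$ is the number of interventions per step, and long-run welfare is no higher than under the myopic rule. If saturation is exponential, we find in closed form the critical discount factor above which the whole population can prosper. We also determine which groups can prosper when individuals have different saturation rates. Finally, we show that the failure is slow to appear: a patient utilitarian stays close to Rawlsian welfare for a time exponential in the planning horizon.

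## 1 Introduction

A planner who repeatedly distributes scarce aid must choose whom to favor. Wu et al. [14] compare two classical answers in a stochastic model where the rich benefit more from aid and the poor deteriorate faster without it. The Rawlsian policy treats the worst off, and the utilitarian policy treats those with the largest immediate gain. When the budget is sufficient, the Rawlsian policy achieves higher average welfare in the long run.

A utilitarian can object that this comparison is unfair. Utilitarian policy analysis usually maximizes a discounted sum of present and future welfare. A planner with that objective anticipates the cost of letting someone fall into poverty. Shouldn't a sufficiently patient planner avoid the failure altogether?

We show that, for a broad class of dynamics, no degree of patience short of abandoning discounting is enough. For other dynamics a finite degree of patience changes the outcome, and we compute it exactly.

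### 1.1 Our Contributions

We study $N$ individuals, of whom $M$ are treated at each step. The planner knows the model and optimizes exactly, with discount factor $\gamma$. We keep the Matthew effect, uniform bounds and survival condition of [14], and measure the saturation of the Matthew effect by a rate $k\in[0,\infty]$. Power laws have $k=0$, logistic curves have $0<k<\infty$, and eventually constant functions have $k=\infty$. Informally, our main result is the following.

> There is an explicit critical discount factor $\gamma^*$. Below it, the optimal utilitarian policy almost surely does no better in the long run than the myopic one. Above it, the policy lifts everyone with positive probability. When $k=0$, we have $\gamma^*=1$.

Theorem 1 allows each individual a different critical value and identifies exactly which groups of at least $M$ people can end up prospering. Theorem 2 describes the limit $\gamma\to1$. The policy stays close to Rawlsian welfare until time $e^{c/(1-\gamma)}$, whatever the saturation rate. Its expected long-run welfare converges to the Rawlsian value if and only if every individual has $k>0$.

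The optimization problem is a restless bandit, and we do not solve it. Instead we bound the value of one treatment from above and below, uniformly over all future treatment plans. At high welfare levels, the two bounds cross the relevant benchmark at the same discount factor. This gives an exact threshold for the true optimal policy at every population size.

### 1.2 Related work

The closest work is [14], which extends the effort allocation model of Radner and Rothschild [10]. Its utilitarian policies depend only on current welfare or current treatment effects, and its max-fg policy is our case $\gamma=0$. We borrow from it the use of Lundberg's inequality to show that a policy keeps choosing the same individuals. To our knowledge, the long-run behavior of the optimal discounted policy in this model has not been determined before.

Heidari and Kleinberg [8] study a discounted planner in a two-class model of mobility, where a finite level of patience can suffice to move everyone to the advantaged class. Adelman et al. [1] construct forward-looking treatment policies from an approximation of a population-level problem. Barrett et al. [3] compare targeting rules in the presence of poverty traps. Dechert and Nishimura [6] show how discounting determines whether a single economy with nonconcave production escapes such a trap.

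Almost sure decline under an optimal allocation is known in contract theory as immiseration [2, 12]. There it comes from private information, and it can disappear when the planner is more patient than the agents [7]. Our planner observes everything. Rothschild [11] showed that a discounted bandit player can settle on an inferior arm with positive probability, because of incomplete learning. Our planner has nothing to learn, and can fail with probability one.

In finite Markov decision processes, sufficiently patient optimal policies are also optimal for average reward [4]. This can fail on infinite state spaces, as it does here. Restless bandits are hard in general [9] and are usually approached through Whittle's index heuristic [13]. Our indices come from the standard technique of exchanging two decisions, and they constrain exactly optimal policies.

## 2 A model of welfare dynamics and discounted policies

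**Preliminaries.** Fix $1\le M<N$ and an arbitrary initial welfare vector $U(0)\in\mathbb R^N$. At time $t$, a policy chooses $a(t)\in\{0,1\}^N$ with $\sum_i a_i(t)=M$. It may use the history and independent randomization.

### 2.1 Welfare fluctuations

Individual $i$ has a return function $f_i$ and a decay function $g_i$. Write $\mu_i^1=f_i$ and $\mu_i^0=-g_i$. Welfare evolves by

$$U_i(t+1)=U_i(t)+\mu_i^{a_i(t)}(U_i(t))+\xi_i(t+1).\tag{1}$$

This is the additive-shock version of the model, used in Section 5 of [14]. The immediate treatment effect is $\phi_i=f_i+g_i$. Finite-time and long-term social welfare are

$$\bar R(T)=\frac1{NT}\sum_i\big(U_i(T)-U_i(0)\big),\qquad \bar R=\limsup_{T\to\infty}\bar R(T).$$

### 2.2 Discounted utilitarian policies

For $\gamma\in(0,1)$, let

$$V(x)=\sup_{\text{policies}}\ \mathbb E_x\sum_{t\ge0}\gamma^t\sum_i\big(U_i(t+1)-U_i(t)\big).$$

By summation by parts, this objective is equivalent to maximizing $\mathbb E\sum_t\gamma^t\sum_iU_i(t)$. Under the assumptions below, rewards are bounded and there are finitely many actions. Hence [5]

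$$V(x)=\max_a\Big\{\sum_i\mu_i^{a_i}(x_i)+\gamma\,\mathbb E\,V\big(x+\mu^a(x)+\xi\big)\Big\},\tag{2}$$

and any policy that always chooses a maximizer is optimal.

**Definition 1.** A *$\gamma$-utilitarian policy* always chooses a maximizer in (2). Ties may be broken in any way.

### 2.3 Modeling choices

**Assumption 1 (Modeling conditions).**

- (a) The functions $f_i$ and $\phi_i$ are non-decreasing, and $g_i$ is non-increasing.
- (b) There are positive constants with $\inf f_i=f^-$, $\sup f_i=f^+$, $\inf g_i=g^-$ and $\sup g_i=g^+$ for every $i$.
- (c) $f^+-f^->g^+-g^->0$.

Parts (a) and (b) are the conditions under which [14] analyzes max-fg. Part (c) says that neither the decay nor the treatment effect is constant. The treatment effect rises from $\beta=f^-+g^+$ at $-\infty$ to $\alpha=f^++g^-$ at $+\infty$, and $\alpha>\beta$.

**Assumption 2 (Survival condition).** $Mf^->(N-M)g^+$.

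**Assumption 3 (Regularity).** The shocks are i.i.d. with mean zero. Their support is a bounded interval containing $[-f^+-2z,\ g^++2z]$ for some $z>0$.

As in [14], welfare can therefore move in either direction whether or not the individual is treated. Our last assumption describes saturation. Put $h_i=f^+-f_i$ and $\ell_i=g_i-g^-$.

**Assumption 4 (Saturation rate).** Each individual satisfies one of the following.

- *Rate $k_i\in[0,\infty)$.* For large $x$, the functions $f_i,g_i$ are continuously differentiable and $f_i'$ is positive and non-increasing. As $x\to\infty$,
$$\frac{f_i'(x+s)}{f_i'(x)}\to e^{-k_is}\ \text{ for every } s,\qquad \frac{-g_i'(x)}{f_i'(x)}\to\theta_i\in(0,1).$$
- *Rate $k_i=\infty$.* For every $\varepsilon>0$ and all large $x$, we have $h_i(x+1)\le\varepsilon h_i(x)$ and $\ell_i(x+1)\le\varepsilon\ell_i(x)$.

**Definition 2.** The *critical discount factor* of individual $i$ is

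$$\gamma_i^*=\frac{1-\theta_i}{\big(e^{k_ig^-}-\theta_ie^{-k_if^+}\big)\,\mathbb Ee^{-k_i\xi}}\tag{3}$$

if $k_i<\infty$, and $\gamma_i^*=0$ if $k_i=\infty$.

Note that $\gamma_i^*=1$ when $k_i=0$, and $\gamma_i^*<1$ otherwise.

## 3 Policy comparisons in terms of long-term social welfare

Our benchmarks are the two values obtained in [14] for Rawlsian and myopic utilitarian policies:

$$\bar R_{\rm Rawls}=\frac{Mf^+-(N-M)g^-}{N},\qquad \bar R_{\rm myopic}=\frac{Mf^+-(N-M)g^+}{N}.$$

No policy exceeds $\bar R_{\rm Rawls}$, since it bounds the average drift at every step.

Let $\mathcal P=\{i:\gamma>\gamma_i^*\}$, and call its members *protected*. A set $W$ of individuals is *admissible* if $|W|=M$, or if $|W|>M$ and $W\subseteq\mathcal P$. Let $E_W$ be the event that

- $U_i(t)\to+\infty$ for all $i\in W$,
- $U_j(t)\to-\infty$ for all $j\notin W$, and
- from some time on, only members of $W$ are treated.

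*Collapse* is the event that the $M$-th highest welfare tends to $-\infty$.

**Theorem 1 (Main result).** *Let Assumptions 1–4 hold, and let $\gamma\in(0,1)$ differ from every $\gamma_i^*$. For every initial state and every $\gamma$-utilitarian policy:*

*(a) Almost surely, either $E_W$ occurs for an admissible $W$, or collapse occurs.*

*(b) Every admissible $W$ has $\mathbb P(E_W)>0$.*

*(c) Almost surely on $E_W$,*
$$\bar R=\bar R_{\rm myopic}+\frac{|W|-M}{N}(g^+-g^-).$$
*Almost surely on collapse, $\bar R\le\bar R_{\rm myopic}-(f^+-f^-)/N$. Collapse has probability zero if $f^->(N-M)g^+$, and in particular if $M=1$.*

**Corollary 1.** *Under the same conditions:*

*(a) If $\gamma<\min_i\gamma_i^*$, then almost surely the $(M+1)$-th highest welfare tends to $-\infty$ and $\bar R\le\bar R_{\rm myopic}$, with equality when $M=1$. If all $k_i=0$, this holds for every $\gamma\in(0,1)$.*

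*(b) Everyone's welfare tends to $+\infty$ with positive probability if and only if $\gamma>\max_i\gamma_i^*$.*

*(c) In every case, $\mathbb E\bar R<\bar R_{\rm Rawls}$.*

*Proof sketch.* Among rich individuals, the optimal policy favors a sufficiently richer one if both are unprotected, and a sufficiently poorer one if both are protected (Theorem 3). The very poor rank below the rich. A bounded number of extreme shocks can therefore lock in an admissible set (Proposition 1). The chance of this is bounded below whenever $M$ individuals are above a fixed level, so a zero–one law applies. Complete proofs of all results are in Appendix A.

Patience does help at earlier times, as the next result shows.

**Theorem 2 (The patient limit).** *Let Assumptions 1–3 hold and fix the initial state. The following statements hold uniformly over $\gamma$-utilitarian policies.*

*(a) For every $\varepsilon>0$ there is $c>0$ such that, for all $\gamma$ close enough to $1$,*
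$$\mathbb E\bar R(T)\ge\bar R_{\rm Rawls}-\varepsilon\qquad\text{whenever}\qquad \frac1{1-\gamma}\le T\le e^{c/(1-\gamma)}.$$

*(b) Suppose Assumption 4 also holds. If every $k_i>0$, then as $\gamma\to1$ the probability that everyone's welfare tends to $+\infty$ converges to one, and $\mathbb E\bar R\to\bar R_{\rm Rawls}$. If some $k_i=0$, then $\bar R\le\bar R_{\rm Rawls}-(g^+-g^-)/N$ almost surely for all $\gamma$ close to $1$.*

*Proof sketch.* We use the optimal discounted shortfall from $\bar R_{\rm Rawls}$ as a Lyapunov function. Its increments are bounded uniformly in $\gamma$, and it drifts downward across a band of width proportional to $1/(1-\gamma)$. This gives (a). Under exponential saturation its square root contracts, which gives (b).

## 4 Individual priorities under discounted policies

### 4.1 The value of one treatment

Fix an individual and drop the subscript. Consider two copies $X,Y$ that start at level $x$ and receive the same shocks. At time $0$, only $Y$ is treated. At each time $t\ge1$, both receive the same action $\sigma_t\in\{0,1\}$. The plan $\sigma$ may depend on anything except future shocks. The discounted value of the initial treatment is

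$$\nu^\sigma(x)=\phi(x)+\mathbb E\sum_{t\ge1}\gamma^td_t,\qquad d_t=\mu^{\sigma_t}(Y_t)-\mu^{\sigma_t}(X_t).$$

Define the *lower and upper indices* $\underline\nu=\inf_\sigma\nu^\sigma$ and $\overline\nu=\sup_\sigma\nu^\sigma$. At a state $x\in\mathbb R^N$, we say that $i$ *outranks* $j$ if $\underline\nu_i(x_i)>\overline\nu_j(x_j)$.

**Lemma 1.** *If $i$ outranks $j$, no $\gamma$-utilitarian policy treats $j$ while leaving $i$ untreated.*

**Theorem 3.** *Under Assumptions 1, 3 and 4, each individual's indices satisfy the following.*

*(a) $\underline\nu\ge\phi$, and $\overline\nu(x)\to\beta$ as $x\to-\infty$.*

*(b) If $\gamma<\gamma^*$, there is $G\ge0$ with $\overline\nu(x)<\phi(x+G)$ for all large $x$.*

*(c) If $\gamma>\gamma^*$, there are $C>c>0$ such that, for all large $x$,*
$$\alpha+e^{-Cx}\le\underline\nu(x)\le\overline\nu(x)\le\alpha+e^{-cx}.$$

*Proof sketch.* Treating an infinitely rich individual is worth $\alpha$. At a finite level the immediate effect is smaller, but the Matthew effect amplifies it over time. For $0<k<\infty$, the shortfall and the amplification have the same order, $f'(x)$. At $\gamma=\gamma^*$ their leading terms cancel under every future plan, so the two indices have the same threshold.

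### 4.2 From priorities to long-run outcomes

**Proposition 1.** *Under the conditions of Theorem 1, for every $L>0$ there is $\delta(L)>0$ with the following property. Suppose $W$ is admissible and the initial state $x$ satisfies:*

1. *$x_i\ge-L$ for all $i\in W$.*
2. *Each $j\notin W$ either has $x_j\le L$, or is unprotected and has $\phi_j(x_j)\le\phi_i(x_i)$ for all unprotected $i\in W$.*

*Then $\mathbb P(E_W)\ge\delta(L)$ under every $\gamma$-utilitarian policy.*

The bound does not depend on how rich anyone is. This uniformity produces the almost sure conclusion of Theorem 1.

## 5 Illustration of the results

For a distribution function $\Sigma$, take

$$f=f^-+(f^+-f^-)\Sigma,\qquad g=g^+-(g^+-g^-)\Sigma.$$

Let $N=4$, $M=1$, $(f^-,f^+)=(2,3)$ and $(g^-,g^+)=(0.1,0.6)$, with shocks uniform on $[-4,4]$. Then $\theta=1/2$, $\bar R_{\rm Rawls}=0.675$ and $\bar R_{\rm myopic}=0.3$. Definition 2 gives these values.

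| $\Sigma(x)$ | $k$ | $\gamma^*$ |
|---|---|---|
| $\frac12+\frac1\pi\arctan x$ | $0$ | $1$ |
| $1/(1+e^{-0.01x})$ | $0.01$ | $\approx0.969$ |
| $1/(1+e^{-0.1x})$ | $0.1$ | $\approx0.761$ |
| $1/(1+e^{-x})$ | $1$ | $\approx0.068$ |
| Gaussian, or a linear ramp | $\infty$ | $0$ |

For $\gamma<\gamma^*$, exactly one individual prospers and $\bar R=0.3$ almost surely. For $\gamma>\gamma^*$, every nonempty group has a positive chance of being the one that prospers.

Mixing any of these curves with an arbitrarily small weight of the arctangent curve gives $k=0$. An arbitrarily small uniform change in $f$ and $g$ can thus move $\gamma^*$ from $0$ to $1$.

## 6 Discussion

The advantage of the Rawlsian policy found in [14] persists against a utilitarian who knows the model and optimizes exactly. Under subexponential saturation, none of the long-run gap is closed at any discount factor.

This is difficult to detect empirically. The saturation rate concerns arbitrarily high welfare levels, so estimates of $f$ and $g$ on a bounded range cannot determine it. By Theorem 2, an evaluation many times longer than the planner's own horizon can still show nearly Rawlsian performance.

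Three questions remain open. We do not treat $\gamma=\gamma_i^*$. We do not exclude collapse when $M>1$ and $f^-\le(N-M)g^+$, although collapse can only lower welfare. We also prove no upper bound on the time to failure to match Theorem 2(a).

## Appendix A: Complete Proofs

Let $b=f^++g^++\operatorname{ess\,sup}|\xi|$, which bounds every welfare increment. An *up-shock* is a shock $\xi\ge g^++z$, and a *down-shock* is a shock $\xi\le-f^+-z$. They move welfare up or down by at least $z$, whatever the action. Each has probability at least some $p>0$.

Both $\mu_i^0$ and $\mu_i^1$ are non-decreasing. Hence, when two copies of an individual receive the same actions and shocks, the gap between them never shrinks.

We use the following standard form of Lundberg's inequality.

**Lemma 2.** *If $|Z|\le b'$ and $\mathbb E[Z\mid\mathcal F]\ge s>0$, then $\mathbb E[e^{-rZ}\mid\mathcal F]\le1-rs/2$ for $0<r\le s/(2b'^2)$.*

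*If the increments of a process satisfy these conditions before a stopping time $\tau$, then the process falls $B$ below its initial value by time $\tau$ with probability at most $e^{-rB}$. It tends to $+\infty$ almost surely on $\{\tau=\infty\}$.*

*Proof.* The first claim follows from $e^{-y}\le1-y+y^2$ for $|y|\le1$. The exponential of $-r$ times the stopped process is then a nonnegative supermartingale, and the maximal inequality gives the second claim. Its expectation on $\{\tau>t\}$ is summable in $t$, which gives the third. ∎

### A.1 The indices

**Proof of Lemma 1.** Suppose an optimal policy begins by treating $j$ and not $i$. Consider a rival policy that exchanges $i$ and $j$ at time $0$. Afterwards it takes the actions that the original policy would have taken under the same shocks. This is a valid policy, because past shocks can be recovered from (1).

Only the trajectories of $i$ and $j$ change. The rival's value exceeds the original's by

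$$\nu_i^{a_i(\cdot)}(x_i)-\nu_j^{a_j(\cdot)}(x_j)\ge\underline\nu_i(x_i)-\overline\nu_j(x_j)>0,$$

contradicting optimality. ∎

**Proof of Theorem 3.** We have $Y_t-X_t\ge\phi(x)\ge\beta$ for $t\ge1$, and both copies lie within $bt$ of $x$. Since $\phi$ is non-decreasing,

$$0\le g(X_t)-g(Y_t)\le d_t\le f(Y_t)-f(X_t)\le f(x+bt)-f(x-bt).\tag{4}$$

Part (a) follows by dominated convergence.

When $k<\infty$, the ratio $f'(x+s)/f'(x)$ converges locally uniformly in $s$, by monotonicity. In this case write

$$\bar\mu^1=f^+,\qquad\bar\mu^0=-g^-,\qquad m_a=\mathbb Ee^{-k(\bar\mu^a+\xi)}.$$

Then $m_1=e^{-k\alpha}m_0$ and $m_0\ge1$. Also $\gamma^*=(1-\theta)/(m_0-\theta m_1)\le1/m_0$.

*Step 1: a summable bound when $\gamma<\gamma^*$.* Here $k<\infty$ and $\gamma m_0<1$. Fix $m\in(m_0,1/\gamma)$. Choose $x_0$ so that $f'$ is positive and non-increasing on $[x_0-b,\infty)$, and

$$\mathbb Ef'(y+\mu^a(y)+\xi)\le mf'(y)\qquad(y\ge x_0,\ a=0,1).$$

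Let $\psi(y)=f'(\max\{y,x_0\})$. Then $\mathbb E\psi(y+\mu^a(y)+\xi)\le m\psi(y)$ for all $y$. For $y\ge x_0$ this follows from the last display. For $y<x_0$ it holds because $\psi(y)$ is the maximum of $\psi$.

By (4), $d_t\le2bt\,\psi(X_t)$ when $X_t\ge x_0$, and $d_t\le b\,\psi(X_t)/f'(x_0)$ otherwise. Hence there is $C_0$ such that, for every plan and every $x\ge x_0$,

$$\mathbb E\gamma^td_t\le C_0\,t(\gamma m)^tf'(x).\tag{5}$$

*Step 2: the case $k=0$.* Summing (5) gives $\overline\nu(x)\le\phi(x)+C_1f'(x)$. On the other hand,

$$\phi(x+G)-\phi(x)=\big((1-\theta)G+o(1)\big)f'(x).$$

Any $G>C_1/(1-\theta)$ proves (b).

*Step 3: the case $0<k<\infty$.* Put $\sigma_0=0$ and $S_t=\sum_{s<t}(\bar\mu^{\sigma_s}+\xi(s+1))$. For fixed $t\ge1$, as $x\to\infty$, we have $X_t=x+S_t+o(1)$ and $Y_t-X_t=\alpha+o(1)$, uniformly over plans and shocks. Integrating the derivative of $\mu^{\sigma_t}$ gives

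$$\frac{d_t}{f'(x)}=\frac{1-e^{-k\alpha}}{k}\,\theta^{1-\sigma_t}e^{-kS_t}+o(1).$$

Since $f'$ eventually decays geometrically, dominated convergence gives

$$\alpha-\phi(x)=\int_x^\infty\phi'\sim\frac{1-\theta}{k}f'(x).\tag{6}$$

Define

$$\kappa=\frac{1-\theta}{\gamma(m_0-m_1)},\qquad A_T^\sigma=\frac1{\gamma m_0}\,\mathbb E\sum_{t=1}^T\gamma^t\theta^{1-\sigma_t}e^{-kS_t}.$$

For each fixed $T$, uniformly in $\sigma$, we obtain

$$\phi(x)+\mathbb E\sum_{t=1}^T\gamma^td_t-\alpha=\frac{1-\theta}{k}\,f'(x)\Big(\frac{A_T^\sigma}{\kappa}-1+o(1)\Big).\tag{7}$$

Let $\Gamma_a(y)=\theta^{1-a}+\gamma m_ay$. Starting from $\underline A_0=\overline A_0=0$, set

$$\underline A_{T+1}=\min_a\Gamma_a(\underline A_T),\qquad\overline A_{T+1}=\max_a\Gamma_a(\overline A_T).$$

The conditional expectation of $e^{-kS_{t+1}}$ at time $t$ is $m_{\sigma_t}e^{-kS_t}$. Backward induction therefore gives $\underline A_T\le A_T^\sigma\le\overline A_T$. Direct substitution gives the key identity

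$$\Gamma_0(\kappa)=\Gamma_1(\kappa)=\kappa\,\gamma/\gamma^*.\tag{8}$$

Suppose $\gamma<\gamma^*$. By (8) and induction, $\overline A_T\le\kappa\gamma/\gamma^*$ for all $T$. Using (7), and bounding the terms $t>T$ by (5), we get

$$\limsup_{x\to\infty}\frac{\overline\nu(x)-\alpha}{f'(x)}\le-\frac{1-\theta}{k}\Big(1-\frac{\gamma}{\gamma^*}\Big).$$

By (6), $(\phi(x+G)-\alpha)/f'(x)\to-(1-\theta)e^{-kG}/k$. Any $G$ with $e^{-kG}<1-\gamma/\gamma^*$ proves (b).

Suppose $\gamma>\gamma^*$. Each affine function $\Gamma_a(y)-y$ is positive at $0$ and at $\kappa$, so it has a positive lower bound on $[0,\kappa]$. Hence $\underline A_T>\kappa$ for some $T$. Since all $d_t\ge0$, equation (7) gives $\underline\nu(x)\ge\alpha+c'f'(x)$ for some $c'>0$ and all large $x$. As $\log f'(x)\sim-kx$, the lower bound in (c) follows.

*Step 4: the lower bound when $k=\infty$.* Choose $u$ with $g(u)>g(u+\beta/2)$, and let $\eta=\min\{z/4,\beta/2\}$. By Assumption 3 there is $p'>0$ such that, whatever the state and action, the next increment of $X$ falls in any prescribed subinterval of $[-z,0]$ of length $\eta$ with probability at least $p'$.

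Require increments in $[-z/2,-z/4]$ until $X_t\le u+z/2$, and then one step into $[u-\eta,u]$. This takes $O(x)$ steps and has probability at least $e^{-O(x)}$. On arrival, $Y_t\ge u+\beta/2$, so (4) gives $d_t\ge g(u)-g(u+\beta/2)$. Thus $\underline\nu(x)\ge\phi(x)+e^{-O(x)}$. Since $\alpha-\phi\le h$ decays faster than every exponential, the lower bound in (c) follows.

*Step 5: the upper bound in (c).* Here $k>0$, so $h$ decays at least exponentially. By (4), $d_t\le h(x/2)$ for $t\le x/(2b)$, and $d_t\le b$ always. Therefore

$$\overline\nu(x)\le\alpha+\frac{h(x/2)+b\,\gamma^{x/(2b)}}{1-\gamma},$$

which is at most $\alpha+e^{-cx}$ for small $c$ and large $x$. ∎

### A.2 Locking in an admissible set

**Proof of Proposition 1.** Call the members of $W$ *winners* and everyone else *losers*.

*Constants.* By Theorem 3, there are $G\ge0$ and $K\ge1$ such that the following hold for all sufficiently large $H$.

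- (P1) Anyone at level at least $H$ outranks anyone at level at most $-H$.
- (P2) If $j\notin\mathcal P$ and $y\ge H$, then $\overline\nu_j(y)<\phi_j(y+G)\le\alpha$.
- (P3) If $i,j\in\mathcal P$, $y\ge H$ and $y'\ge Ky$, then $\underline\nu_i(y)>\max\{\alpha,\overline\nu_j(y')\}$.

Set

$$s=\min\{z,f^-,g^-,Mf^--(N-M)g^+\},\qquad r=\frac{s}{2N^2b^2},\qquad w=(2K+2)^{-N}.$$

Fix $H$ large enough that, in addition,

$$\lambda:=1-rws/2+2^Ne^{rNb-rwH/2}<1.$$

Then fix $B$ with $3Ne^{-rB}+2^Ne^{rH-rw(H+B)}\le1/2$.

*A change of measure.* We define a law $\mathbb Q$ under which the policy is unchanged, but some steps are *forced*. At a forced step, the shocks are conditioned to be up-shocks for all winners and down-shocks for all losers. At other steps they have their usual law.

The first $n_1=\lceil(L+H+G+B)/z\rceil$ steps are forced. For a loser $j$, let $\tau_j$ be the first time $t\ge n_1$ with $U_j(t)\le-H-B$. A step starting at time $t\ge n_1$ is forced exactly when some loser has $t<\tau_j$ and $U_j(t)<H$.

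Once a loser meets this condition, all steps are forced until $\tau_j$. So under $\mathbb Q$ there are at most $n=n_1+N\lceil(2H+B)/z\rceil$ forced steps. The likelihood ratio is at most $p^{-Nn}$, and hence

$$\mathbb P\ge p^{Nn}\,\mathbb Q.\tag{9}$$

At time $n_1$, every winner has $U_i\ge\max\{x_i,H\}+B$, and every loser has $U_j\le x_j-G-B$. Losers with $x_j\le L$ have $\tau_j=n_1$.

Let $\tau$ be the first time $t\ge n_1$ at which one of these failures occurs.

- (F1) Some winner has $U_i(t)<H$; or $|W|=M$ and some winner has $U_i(t)<x_i$.
- (F2) Some loser has $t<\tau_j$ and $U_j(t)>x_j-G$.
- (F3) Some loser has $t\ge\tau_j$ and $U_j(t)>-H$.

*At unforced steps before $\tau$, every winner outranks every loser.* If $t\ge\tau_j$, this follows from (P1). Otherwise $H\le U_j(t)\le x_j-G$, and $j$ satisfies the second alternative of condition 2. By (P2),

$$\overline\nu_j(U_j(t))<\phi_j(x_j)\le\alpha.$$

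A protected winner outranks $j$ by (P3). An unprotected winner $i$ can exist only if $|W|=M$. In that case

$$\underline\nu_i(U_i(t))\ge\phi_i(U_i(t))\ge\phi_i(x_i)\ge\phi_j(x_j).$$

This proves the claim. Since $|W|\ge M$, Lemma 1 implies that no loser is treated at such a step.

*Losers.* Under $\mathbb Q$, each loser has drift at most $-s$ before $\tau$. Apply Lemma 2 to $-U_j$, starting at $n_1$ and again at $\tau_j$. The total probability that the first failure is (F2) or (F3) is at most $2Ne^{-rB}$. On $\{\tau=\infty\}$, every loser tends to $-\infty$.

*Winners when $|W|=M$.* Every winner is treated at each unforced step before $\tau$. By Lemma 2, the probability that the first failure is (F1) is at most $Ne^{-rB}$. On $\{\tau=\infty\}$, every winner tends to $+\infty$.

*Winners when $|W|>M$.* Now all winners are protected. For nonempty $S\subseteq W$, write $U(S)=\sum_{i\in S}U_i$ and define

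$$w_S=(2K+2)^{-|S|},\qquad\Psi_S=e^{-rw_SU(S)},\qquad\Psi=\sum_S\Psi_S.$$

Consider a time in $[n_1,\tau)$. Call $S$ *separated* if $U_j\ge K\,U(S)$ for all $j\in W\setminus S$.

Suppose $S$ is separated and the step is unforced. By (P3) and the claim above, each member of $S$ outranks everyone outside $S$. So $S$ receives $\min\{|S|,M\}$ treatments, and $U(S)$ has drift at least $s$. The same drift bound holds at forced steps. By Lemma 2, $\Psi_S$ contracts in expectation by the factor $1-rws/2$.

If $S$ is not separated, choose $j\in W\setminus S$ with $U_j<K\,U(S)$. Then $w_{S\cup\{j\}}U(S\cup\{j\})\le\frac12w_SU(S)$. Therefore

$$\Psi_S\le e^{-rw_SU(S)/2}\,\Psi_{S\cup\{j\}}\le e^{-rwH/2}\,\Psi.$$

Each such term grows by a factor of at most $e^{rNb}$ in one step. Summing over $S$ gives

$$\mathbb E_{\mathbb Q}[\Psi(t+1)\mid\mathcal F_t]\le\lambda\Psi(t)\qquad(n_1\le t<\tau).$$

We have $\Psi(n_1)\le2^Ne^{-rw(H+B)}$, while (F1) implies $\Psi\ge e^{-rH}$. By the maximal inequality, the first failure is (F1) with probability at most $2^Ne^{rH-rw(H+B)}$. On $\{\tau=\infty\}$, the geometric contraction gives $\Psi\to0$, so every winner tends to $+\infty$.

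*Conclusion.* By the choice of $B$, $\mathbb Q(\tau=\infty)\ge1/2$. There are only finitely many forced steps, so $E_W$ holds almost surely on this event. By (9), we may take $\delta(L)=p^{Nn}/2$. ∎

### A.3 Long-term social welfare

**Proof of Theorem 1.** For (b), apply Proposition 1 with $L=1+\max_i|U_i(0)|$.

For (a), fix $L$ and consider a state $x$ at which $J=\{i:x_i\ge-L\}$ has at least $M$ members. If $|J\cap\mathcal P|\ge M$, take $W=J\cap\mathcal P$. Otherwise, enlarge $J\cap\mathcal P$ to a set $W$ of size $M$ by adding the members of $J\setminus\mathcal P$ with the largest $\phi_i(x_i)$. In both cases Proposition 1 applies.

Let $E$ be the union of the events $E_W$ over admissible $W$. This event does not depend on any finite initial segment of the trajectory. Moreover, the continuation of a $\gamma$-utilitarian policy is again $\gamma$-utilitarian. So $\mathbb P(E\mid\mathcal F_t)\ge\delta(L)$ whenever the $M$-th highest welfare is at least $-L$.

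By Lévy's zero–one law, $\mathbb P(E\mid\mathcal F_t)\to\mathbf 1_E$ almost surely. Hence $E$ occurs almost surely on the event that the $M$-th highest welfare is at least $-L$ infinitely often. Taking the union over $L\in\mathbb N$ proves (a).

For (c), the shocks contribute nothing to $\bar R$, by the strong law of large numbers. On $E_W$, the total drift converges to

$$Mf^+-(|W|-M)g^--(N-|W|)g^+,$$

which gives the stated value.

On collapse, consider the poorest $N-M+1$ individuals at each time. Some number $v\ge1$ of them are treated, and then $v-1$ of the others are untreated. The total drift is at most

$$N\bar R_{\rm myopic}-v(f^+-f^-)+(v-1)(g^+-g^-)+o(1).$$

By Assumption 1(c), this is at most $N\bar R_{\rm myopic}-(f^+-f^-)+o(1)$.

Finally, every fixed set of $N-M+1$ individuals receives a treatment at each step. Its total drift is at least $f^--(N-M)g^+$. If this is positive, the total welfare of every such set tends to $+\infty$, which excludes collapse. ∎

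**Proof of Corollary 1.** If $\mathcal P$ is empty, every admissible set has size $M$, which gives (a). The whole population is admissible exactly when everyone is protected, which gives (b). Sets of size $M$ are always admissible, which gives (c). ∎

### A.4 The patient limit

Put $\rho=1-\gamma$. Constants in this section do not depend on $\gamma$. Define the one-step shortfall and the optimal discounted shortfall by

$$q(x,a)=\sum_i\big(a_ih_i(x_i)+(1-a_i)\ell_i(x_i)\big),\qquad D(x)=\frac{N\bar R_{\rm Rawls}}{\rho}-V(x).$$

The total drift equals $N\bar R_{\rm Rawls}-q$. So $D$ is the minimal expected discounted sum of $q$, and $0\le\rho D\le Nb$. Along a $\gamma$-utilitarian trajectory, write $q_t=q(U(t),a(t))$ and $D_t=D(U(t))$. Then

$$D_t=q_t+\gamma\,\mathbb E[D_{t+1}\mid\mathcal F_t].\tag{10}$$

Fix $u$ with $q_*:=\min_i\ell_i(u)>0$. Since $h_i\ge\ell_i$, we have $D(x)\ge q(x,a)\ge q_*$ for every optimal action $a$ whenever $\min_ix_i\le u$.

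**Lemma 3.** *Under Assumptions 1–3, the following hold for suitable constants $C,r>0$.*

*(a) $D$ is non-increasing in each coordinate.*

*(b) $|D(x)-D(y)|\le C(1+\|x-y\|_\infty)$.*

*(c) For each $x$, $\rho D(x)\to0$ as $\gamma\to1$.*

*If Assumption 4 holds with every $k_i>0$, then also:*

*(d) $D(x)\le Ce^{-r\min_ix_i}$.*

*(e) There is $s>0$, independent of $\gamma$, such that $D(y)\le D(x)/4$ whenever $\min_ix_i>u$ and $y\ge x+s\mathbf 1$.*

*Proof.* For (a), copy from the higher state the actions of an optimal policy started at the lower state. The trajectories stay ordered, and $q$ is non-increasing in the state.

Next consider the lottery that treats a uniformly random set of $M$ individuals. By Assumption 2, each individual has drift bounded below by a positive constant. Lemma 2 gives, for small $r>0$ and some $\lambda<1$,

$$\mathbb E_xe^{-rU_i(t)}\le\lambda^te^{-rx_i}.\tag{11}$$

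Let $\tau$ be the first time the lottery, started at $x$, reaches a state that is at least $y$ in every coordinate. By (11), $\mathbb P(\tau>t)\le Ne^{r\|x-y\|_\infty}\lambda^t$. Hence $\mathbb E\tau=O(1+\|x-y\|_\infty)$. Playing optimally after $\tau$ and using (a) gives $D(x)\le Nb\,\mathbb E\tau+D(y)$. This proves (b), by symmetry.

By (11), the lottery's expected one-step shortfall tends to zero, which proves (c). If all $k_i>0$, then $\ell_i(v)\le h_i(v)\le C'e^{-rv}$ for all $v$, provided $r$ is small. Summing (11) over time proves (d).

For (e), Assumption 4 implies that $h_i$ and $\ell_i$ eventually shrink by a fixed factor over each unit interval. Both are non-increasing. So for large $s$,

$$h_i(v+s)\le h_i(v)/4,\qquad\ell_i(v+s)\le\ell_i(v)/4\qquad(v\ge u).$$

Enlarge $s$ so that $Ce^{-r(u-b+s)}\le q_*/4$.

Starting from $y$, copy the optimal policy started at $x$ until the original trajectory first has a coordinate at most $u$. Then play optimally. Before this time, the copy's shortfall is at most a quarter of the original's. At this time, all coordinates of the copy are at least $u-b+s$. By (d), its remaining shortfall is at most $q_*/4$, while the original's is at least $q_*$. Adding the two parts proves (e). ∎

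**Proof of Theorem 2(a).** We may assume $\varepsilon\le q_*$. By Lemma 3(c), for $\gamma$ close to $1$ both $\rho D_0$ and $\rho D(u\mathbf 1)$ are below $\varepsilon/4$.

Suppose $\varepsilon/4\le\rho D_t\le\varepsilon/2$. By Lemma 3(a), some coordinate of $U(t)$ is below $u$, so $q_t\ge q_*$. By (10),

$$\mathbb E[D_{t+1}-D_t\mid\mathcal F_t]=\frac{\rho D_t-q_t}{\gamma}\le-\frac{q_*}{2}.$$

By Lemma 3(b), the increments of $D_t$ are bounded by a constant $C_2$.

For $\rho D_t$ to exceed $\varepsilon/2$, it must enter this band from below and then leave through the top. Apply Lemma 2 from each possible entry time. For some constant $r'>0$,

$$\mathbb P\Big(\max_{t\le T}\rho D_t>\varepsilon/2\Big)\le T\exp\Big(-r'\Big(\frac{\varepsilon}{4\rho}-C_2\Big)\Big).$$

Take $c=r'\varepsilon/8$. For $T\le e^{c/\rho}$, the bound is $o(1)$ as $\gamma\to1$. Since $\rho D\le Nb$, it follows that $\rho\,\mathbb ED_t\le\varepsilon/2+o(1)$ for all $t\le T$.

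Summing (10), and using $T\ge1/\rho$, gives

$$\sum_{t<T}\mathbb Eq_t=D_0-\mathbb ED_T+\rho\sum_{t=1}^T\mathbb ED_t\le T\big(\varepsilon/4+\varepsilon/2+o(1)\big)\le\varepsilon T.$$

The result follows because $\mathbb E\bar R(T)=\bar R_{\rm Rawls}-\frac1{NT}\sum_{t<T}\mathbb Eq_t$. ∎

**Proof of Theorem 2(b).** If some $k_i=0$, the whole population is never admissible. The claim then follows from Theorem 1, since $\gamma$ close to $1$ differs from every critical value. Now suppose all $k_i>0$.

For $L>u$, let $n_L=\lceil(L-u)/z\rceil$. A run of $n_L$ down-shocks takes an individual from level at most $L$ to level at most $u$. Thus

$$\mathbb E[q_{t+n_L}\mid\mathcal F_t]\ge p^{n_L}q_*\qquad\text{on }\{\min_iU_i(t)\le L\}.\tag{12}$$

In particular, for each fixed $\gamma$, the function $D$ has a positive lower bound on $\{x:\min_ix_i\le L\}$.

Take $s$ from Lemma 3(e), and put $n=\lceil s/z\rceil$ and $p_0=p^{Nn}$. Start from a state $x$ with $\min_ix_i>u$, and let $\Lambda=D_n/D_0$. By (10), $\mathbb E\Lambda\le\gamma^{-n}$. With probability at least $p_0$, everyone receives $n$ consecutive up-shocks, and then $\Lambda\le1/4$. Therefore

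$$\mathbb E\sqrt\Lambda=\frac{1+\mathbb E\Lambda}{2}-\frac{\mathbb E(1-\sqrt\Lambda)^2}{2}\le\frac{1+\gamma^{-n}}2-\frac{p_0}8\le1-\frac{p_0}{16}$$

for $\gamma$ close to $1$.

Observe the process at multiples of $n$, and stop when some coordinate is at most $u$. Until then, $\sqrt D$ is a geometrically contracting supermartingale. At stopping it is at least $\sqrt{q_*}$, so stopping has probability at most $\sqrt{D(x)/q_*}$.

If the process never stops, then $D\to0$ along the observation times. By the lower bound following (12) and the bounded increments, everyone's welfare then tends to $+\infty$. Call this event $E^+$. By Lemma 3(d), there is a constant $C_3$ with

$$\mathbb P_x(E^+)\ge1-C_3e^{-rL/2}\qquad\text{whenever }\min_ix_i>L.\tag{13}$$

Now return to the fixed initial state. By (12),

$$\sum_{t\ge0}\gamma^t\,\mathbb P\big(\min_iU_i(t)\le L\big)\le\frac{D_0}{(\gamma p)^{n_L}q_*}.$$

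By Lemma 3(d), the right side stays bounded as $\gamma\to1$. So there is a time $t$, depending on $\gamma$, at which $\mathbb P(\min_iU_i(t)\le L)=O(\rho)$. Applying (13) from that time gives

$$\liminf_{\gamma\to1}\mathbb P(E^+)\ge1-C_3e^{-rL/2}.$$

Letting $L\to\infty$ shows that $\mathbb P(E^+)\to1$. On $E^+$ we have $q_t\to0$, so $\bar R=\bar R_{\rm Rawls}$ almost surely there. Since $|\bar R|\le b$, it follows that $\mathbb E\bar R\to\bar R_{\rm Rawls}$. ∎
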